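# Equivariant Frames Whose Discontinuities Cannot Be Found

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes a network exactly invariant by evaluating it on several transformed copies of the input. Small frames are discontinuous for topological reasons: for $n$ unordered points, continuity costs $\Omega(n)$ evaluations. We show that most of this cost disappears if discontinuities only have to be infeasible to find. Suppose an adversary makes $T$ adaptive queries and seeks two inputs that violate a Lipschitz bound $L$ by more than $\delta$. For every compact group, and every $L$ above a fixed polynomial in the dimension and $\log(1/\delta)$, we defeat this adversary with a frame of cardinality
$$O\!\left(\frac{\log T}{\log L}\cdot\frac{\log(1/\delta)}{\log L}\right).$$
This is a constant when $T$ and $1/\delta$ are polynomial. A multiscale attack shows that the bound is optimal for permutations, until it reaches $n$. For rotations in fixed dimension one can take $\delta=0$, and the optimal cardinality is $\Theta(\log T/\log L)$, again until it reaches $n$. Our point cloud frames run in polynomial time. Finding a violation is PPAD-hard even when the frame's program is public.

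## 1. Introduction

Symmetry can be built into an architecture or imposed afterwards on a generic backbone $f$. Canonicalization (Kaba et al., 2023) and frame averaging (Puny et al., 2022) take the second route. They evaluate $f$ at a few points of the input's orbit and average the results. The number of points, called the cardinality, multiplies the cost of every forward pass.

Dym, Lawrence and Siegel (2024) proved that canonicalizations of point clouds are in general discontinuous. They restored continuity with weighted *robust frames*, but these are large. Their frame for $SO(d)$, which extends that of Pozdnyakov and Ceriotti (2023), has about $n^{d-1}$ elements. For $S_n$ they proved a lower bound linear in $n$. Baris (2026) showed that even on clouds of distinct points, the cardinality is at least the largest prime not exceeding $n$.

Two alternatives are known. One can sample $K$ elements of a frame (Kim et al., 2023), which leaves fluctuations of order $K^{-1/2}$. One can also optimize the backbone's output over the group (Lin and Levie, 2025), which requires an optimization for each input.

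The lower bounds assert that bad inputs exist. A discontinuity causes harm only if some process reaches it, such as an attack, a simulation or a training run. These processes adapt to the model, so making bad inputs rare is not enough. For example, bisection along a path that exchanges two points finds a jump of any canonical ordering. We therefore ask: *how large must a frame be so that no feasible adaptive process finds a jump?*

### 1.1 Our Contributions

Throughout, we write
$$\tau=\frac{\log T}{\log L},\qquad \Delta=\frac{\log(1/\delta)}{\log L}.$$
Roughly, $\tau$ is the number of dimensions the adversary can search exhaustively, and $\Delta$ is the number of length scales that matter.

1. **Secure frames for every compact group.** Cardinality $O(\tau\Delta)$ suffices, with an absolute constant. The averaged function is exactly invariant, and invariant backbones are left unchanged.
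2. **A matching attack for permutations.** Cardinality $\Omega(\min\{n,\tau\Delta\})$ is necessary. When $\delta=0$, polynomially many queries break every frame of cardinality at most $n/2$.
3. **Zero tolerance for rotations.** We construct robust frames for $SO(d)$ and $O(d)$ that are Lipschitz everywhere and have $O(d\tau)$ elements on every input the adversary finds. For $SO(d)$, the dependence on $\tau$ is optimal.
4. **Hardness without secrecy.** Given the program of a permutation frame of cardinality $n^{\epsilon}$, finding a violation is PPAD-hard.

| Action | Tolerance | Sufficient | Necessary |
|---|---|---|---|
| Any compact group | $\delta>0$ | $O(\tau\Delta)$ | depends on the group |
| $S_n$ on $\mathbb R^{d\times n}$, $d\ge2$ | $\delta>0$ | $O(\tau\Delta)$ | $\Omega(\min\{n,\tau\Delta\})$ |
| $SO(d)$ on $\mathbb R^{d\times n}$, $d\ge 2$ fixed | $\delta=0$ | $O(\tau)$ | $\Omega(\min\{n,\tau\})$ |

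*Table 1. Cardinality of secure frames. Here $L$ exceeds a fixed polynomial, and $\tau,\Delta$ exceed fixed constants.*

Computational hardness has been used before to obtain robustness, for example by Garg et al. (2020) for specially constructed learning tasks. Here it comes from hard fixed point problems (Hirsch, Papadimitriou and Vavasis, 1989; Rubinstein, 2016). The closest work in spirit is that of Gao et al. (2024). They show that it is hard to find even three colors meeting in a Sperner coloring, at a resolution exponentially small in the dimension. That resolution would give frames an exponential Lipschitz constant, so we use a different construction.

### 1.2 Paper structure

Section 2 defines secure frames, and Section 3 constructs them for all compact groups. Sections 4 and 5 give efficient frames and matching attacks for permutations and rotations. Section 6 treats equivariant outputs. Complete proofs are in the appendix.

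## 2. Frames, violations, and adversaries

**Preliminaries.** A compact group $G$ acts orthogonally on $V=\mathbb R^m$. The Euclidean (or Frobenius) norm is $|\cdot|$, and $B$ is the closed unit ball. Logarithms have base 2, and $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change between statements.

**Definition 2.1.** A *frame* assigns to each input $x$ a finitely supported probability measure $\nu_x$ on the orbit $Gx$, with $\nu_{gx}=\nu_x$ for all $g\in G$. Its *cardinality* is $\sup_x|\operatorname{supp}\nu_x|$. It defines the invariant projection
$$\mathcal I[f](x)=\int f\,d\nu_x .$$

These are the finitely supported, weakly equivariant weighted frames of Dym et al., pushed forward by $g\mapsto g^{-1}x$. They show that such a frame is robust exactly when $\mathcal I$ preserves continuity.

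We measure jumps in the Wasserstein distance $W_1$. By Kantorovich duality, $W_1(\nu_x,\nu_{x'})$ is the supremum of $|\mathcal I[f](x)-\mathcal I[f](x')|$ over all $1$-Lipschitz backbones $f$.

**Definition 2.2.** An *$(L,\delta)$-violation* is a pair $x,x'\in B$ with
$$W_1(\nu_x,\nu_{x'})>L|x-x'|+\delta .$$
A random frame is *$(T,L,\delta)$-secure* if every adversary making at most $T$ adaptive queries $x\mapsto\nu_x$ outputs a violation with probability at most $1/T$.

The frame is drawn once and is then deterministic. The adversary knows its distribution, sees all atoms and weights of each answer, and has unlimited computing time. Cardinality bounds must hold for every draw and every input.

Our source of hardness is the End-of-Line problem, which defines the class PPAD (Papadimitriou, 1994). An *instance* is a directed graph $\Gamma$ whose vertices are some of the $\lambda$-bit strings. All in-degrees and out-degrees are at most one, no vertex is isolated, and one source $o$ is public. A query to a string reveals whether it is a vertex and, if so, its predecessor and successor. A *solution* is a source or sink other than $o$.

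## 3. Secure frames

**Theorem 3.1.** *Let $T\ge L\ge4$, $0<\delta\le 1/L$ and $L\ge(m\log(1/\delta))^C$. Every compact group $G\le O(m)$ has a $(T,L,\delta)$-secure frame on $B$ of cardinality at most $C\tau\Delta$.*

The proof combines a rule for choosing softly among a few of many options with a description of the options at each length scale.

### 3.1 Selecting few options

Let $\mathcal T_M=\{t\in[0,1]^M:\max_it_i=1\}$. We regard option $i$ as allowed when $t_i>0$. By the KKM lemma, a continuous rule for mixing allowed options must sometimes use all $M$ of them. The next result hides all inputs at which more than $k$ are used.

**Proposition 3.2.** *There is an absolute $k_0$ with the following property. For all $k\ge k_0$, all $M$, and every instance $\Gamma$ with $\lambda$-bit labels, there is a map $w$ from $\mathcal T_M$ to probability vectors such that:*

1. *$\operatorname{supp}w(t)\subseteq\operatorname{supp}t$.*
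2. *$\|w(t)-w(t')\|_1\le\Lambda\|t-t'\|_\infty$, where $\Lambda=(2M)^C2^{C\lambda/k}$.*
3. *Evaluating $w$ takes $\operatorname{poly}(M,\lambda)$ arithmetic operations and $O(\log(2M)+\lambda/k)$ queries to $\Gamma$. If $|\operatorname{supp}w(t)|>k$, one of the queried strings is a solution.*

*Proof idea.* Hash the options into pairs of competing buckets. A hard fixed point problem breaks the tie in a constant fraction of the pairs. After $O(\log M)$ rounds, each with a bounded Lipschitz constant, $O(k+\lambda)$ options survive. We then repeatedly compact and halve the survivors, at costs whose logarithms form a geometric series.

### 3.2 From options to frames

**Definition 3.3.** An *atlas* with parameters $(D,M,H,\delta)$ on $\Omega\in\{B,V\}$ consists of:

- invariant maps $t_1,\dots,t_D:\Omega\to\mathcal T_M$;
- scales $s_1(x)\ge\dots\ge s_D(x)\ge s_{D+1}(x)=0$;
- points $y_{\mathbf c}(x)\in Gx$, invariant in $x$, defined whenever $\mathbf c=(c_1,\dots,c_D)$ is *allowed* at $x$, meaning that $t_{j,c_j}(x)>0$ for all $j$.

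For all $x,x'\in\Omega$, with $\eta=|x-x'|$, we require:

**(a)** If $\eta<s_j(x)$, then $\|t_j(x)-t_j(x')\|_\infty\le\eta/s_j(x)$.

**(b)** Let $\mathbf c,\mathbf c'$ be allowed at $x,x'$ respectively and agree in their first $j$ entries. If $j=0$ or $\eta<s_j(x)$, then
$$|y_{\mathbf c}(x)-y_{\mathbf c'}(x')|\le H\big(\eta+s_{j+1}(x)\big)+\delta .$$

Thus choices at a fine scale may change quickly, but they move the output only slightly.

**Proposition 3.4.** *Let $T\ge L\ge4$, and suppose an atlas has $H\le\sqrt L$ and $(2DM)^C\le L$. Then there is a random frame such that:*

1. *$W_1(\nu_x,\nu_{x'})\le L|x-x'|+\delta$ for every draw and all $x,x'\in\Omega$;*
2. *a $T$-query adversary finds an input with more than $CD\tau$ atoms with probability at most $1/T$.*

*Keeping a single atom at such inputs gives a $(T,L,\delta)$-secure frame of cardinality at most $CD\tau$.*

*Proof idea.* Apply $w$ at each scale and couple the $D$ choices through one common quantile. The numbers of options then add across scales.

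Theorem 3.1 follows by building an atlas with $D=O(\Delta)$ from clusterings of the orbit space.

The randomness consists of a table of random labels for the vertices of $\Gamma$, and our running times assume access to it. The table can be sampled lazily. Against time-bounded adversaries it can instead be generated by a pseudorandom function.

## 4. Secure frames for permutations

Let $S_n$ permute the columns of $X\in\mathbb R^{d\times n}$, where $d,n\ge2$. Sorting points by their cells in shifted grids gives an explicit atlas.

**Proposition 4.1.** *For this action, the frame in Theorem 3.1 can be chosen so that it is evaluated in $\operatorname{poly}(dn,\log T,\log(1/\delta))$ arithmetic operations.*

The product $\tau\Delta$ cannot be improved.

**Theorem 4.2.** *Let $L\ge n$, let $p$ be prime, and let $D\ge1$ be an integer with $pD\le n$ and $0\le\delta\le L^{-30D}$. A deterministic adversary finds an $(L,\delta)$-violation of any frame of cardinality at most $D(p-1)$ using at most $L^{40p}$ queries.*

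*Consequently, if $\tau\ge80$ and $\Delta\ge30$, every $(T,L,\delta)$-secure frame has cardinality $\Omega(\min\{n,\tau\Delta\})$.*

*Proof idea.* As in the lower bound of Dym et al., we begin with coincident points and separate them in stages. Each stage opens a cluster of $p$ points at a smaller scale. A search in $2p$ dimensions splits the heaviest atom into $p$ nearly equal parts. All parts keep inverse polynomial mass, so each stage needs only a polynomial increase in precision.

Taking $p=2$ and $\delta=0$ shows that $L^{80}$ queries break every frame of cardinality at most $n/2$. At inverse polynomial tolerance, however, attacks are hard even without secrecy.

**Corollary 4.3.** *There is a constant $C$ such that the following holds for each fixed $\epsilon\in(0,1)$. For large $n$, every frame of cardinality at most $n^\epsilon$ on $\mathbb R^{2\times n}$ has an $(n^C,n^{-30C})$-violation of polynomial bit length. Finding one, given a polynomial-time program for the frame, is PPAD-hard under randomized reductions.*

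## 5. Secure frames for rotations

The permutation attack uses a long chain of stabilizers. Under rotations, a point cloud has at most $d$ relevant scales, namely its singular values. This removes the need for a tolerance.

**Theorem 5.1.** *Let $SO(d)$ or $O(d)$ act on $\mathbb R^{d\times n}$, where $d,n\ge2$, and let $T\ge L\ge n^{C_d}$. There is a random frame which is $L$-Lipschitz in $W_1$ on all of $\mathbb R^{d\times n}$, and hence robust. A $T$-query adversary finds an input with more than $Cd\tau$ atoms with probability at most $1/T$. For fixed $d$, evaluation takes $\operatorname{poly}(n,\log T)$ arithmetic operations and matrix factorizations.*

*There is also a $(T,L,0)$-secure frame of cardinality at most $Cd\tau$.*

**Theorem 5.2.** *Let $L\ge n$, $d\ge2$ and $1\le k\le n-d+1$. A deterministic adversary finds an $(L,0)$-violation of any $SO(d)$ frame of cardinality at most $k$ using at most $L^{C_dk}$ queries.*

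Thus every $SO(d)$ frame that is Lipschitz everywhere has inputs with at least $n-d+2$ atoms. Theorem 5.1 makes such inputs infeasible to find.

## 6. From invariant to equivariant outputs

Let $G$ also act orthogonally on an output space. Dym et al. obtain equivariant models from *stable* backbones, for which every symmetry of $y$ fixes $f(y)$. We use a quantitative version. Call $f$ *Lipschitz-stable* if it is $1$-Lipschitz and
$$|gf(y)-f(y)|\le|gy-y|\qquad\text{for all }g,y.$$
Every $1$-Lipschitz equivariant function has this property. Define
$$\mathcal E[f](x)=\sum_y\nu_x(\{y\})\,g_yf(y),\qquad\text{where } g_yy=x.$$

**Proposition 6.1.** *If $f$ is Lipschitz-stable, then $\mathcal E[f]$ is well defined and equivariant, and it equals $f$ when $f$ is equivariant. Moreover,*
$$|\mathcal E[f](x)-\mathcal E[f](x')|\le|x-x'|+2W_1(\nu_x,\nu_{x'}).$$

All our upper bounds therefore apply to these equivariant models, with $(2L+1,2\delta)$ in place of $(L,\delta)$.

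## 7. Conclusion and open questions

Once polynomial Lipschitz constants are allowed, the number of evaluations needed for robust symmetrization is bounded in terms of the adversary's budget and the precision alone. We determined this number up to constants for permutations and rotations, in the range where it is below $n$.

Our results are asymptotic. The exponent in the condition on $L$ is large, and we do not claim that the construction is practical. Reducing this exponent is the main open question. The atlas for a general compact group uses exponentially large nets, so efficient atlases for graphs and for $SO(3)\times S_n$ remain to be found. Finally, our attacks expose a jump for some Lipschitz backbone, and a particular trained backbone may be harder to attack.

## Appendix structure

Appendix A states the background results we use. Appendix B proves Proposition 3.2. Appendix C proves the remaining claims.

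## A. Additional background

We use three published results.

**(F1)** (Justesen, 1972, with padding.) There are $\kappa\in(0,1)$ and $\ell_0$ such that for every $\ell\ge\ell_0$ there is a binary code of length $\ell$ and dimension at least $\kappa\ell$ which can be encoded, and decoded from $\kappa\ell$ errors, in polynomial time.

**(F2)** (Blagojević and Ziegler, 2014.) Let $p$ be prime. Every continuous $S_p$-equivariant map from ordered $p$-tuples of distinct points in $\mathbb R^2$ to $\mathbb R^p$ takes a value whose coordinates are all equal.

**(F3)** (Dold, 1983.) If $\mathbb Z/p$ acts freely on $S^a$ and $S^b$ with $a>b$, there is no continuous equivariant map $S^a\to S^b$.

We also use a standard hard instance.

**Lemma A.1.** *Let $\Gamma$ be the path with vertices $(i,\xi_i)$, $0\le i<2^b$, where the tags $\xi_i\in\{0,1\}^b$ are independent and uniform. An algorithm making $Q<2^b$ queries asks about the sink with probability at most $Q2^{-b}$.*

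*Proof.* The algorithm cannot reach the sink by following the path, so it must query a vertex whose tag has not been revealed. Until it first does so, its run agrees with the run in which all such guesses are answered "not a vertex". In that run the unrevealed tags are independent of its view. Each guess is therefore correct with probability $2^{-b}$. ∎

## B. Construction of the selection rule

Call an input to a map *exceptional* if evaluating the map there queries a solution of $\Gamma$.

### B.1 A hard vector field

The next lemma is a version of Rubinstein's (2016) Brouwer construction with adjustable alphabet size. The use of codes is his, and the backward and forward drifts come from Hirsch et al. (1989). We work on a cone in $\ell_1$, as Lin and Sternfeld (1985) do.

**Lemma B.1.** *There is an absolute $\gamma\in(0,1)$ such that for $q=4\ell$ with $\ell\ge\ell_0$ there is a map $\Psi:[0,1]^q\to\mathbb R^q$ with these properties:*

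1. *It is $2^{C(1+\lambda/q)}$-Lipschitz in $\ell_\infty$.*
2. *$\Psi_i(x)\le0$ if $x_i=0$, and $\Psi_i(x)\ge0$ if $x_i=1$.*
3. *Unless $x$ is exceptional, $|\Psi_i(x)|\ge1$ for at least $\gamma q$ indices $i$.*

*Evaluation takes $O(1)$ queries and $\operatorname{poly}(q,\lambda)$ operations.*

*Proof.* **A map on a cone.** Subdivide each edge of $\Gamma$ into four. Labels now have $\lambda+2$ bits and carry a parity which alternates along edges. Every cycle has length at least four.

In the space $\ell_1$ with basis $(e_v)$ indexed by the vertices, let $Y$ be the union of the segments $[e_u,e_v]$ over all edges. Let $\mathcal C=\{ry:r\ge0,\ y\in Y\}$. Let $\Phi_t:Y\to Y$ move a point by $t$ edge lengths, backwards if $t<0$, stopping at sources and sinks. The $\ell_1$ distance on $Y$ is within a factor two of the path distance truncated at $1$. Hence $\Phi_t(y)$ is $O(1)$-Lipschitz in $(t,y)$.

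For a finitely supported vector $a\ge0$, put
$$\rho(a)_v=\big(a_v-\max\{a_u:u\ne v,\ u\text{ not adjacent to }v\}\big)_+ .$$
The support of $\rho(a)$ lies in that of $a$ and consists of pairwise adjacent vertices. There are no triangles, so $\rho(a)\in\mathcal C$. The map $\rho$ fixes $\mathcal C$ and is $2$-Lipschitz in $\ell_\infty$. It is therefore $O(1)$-Lipschitz in $\ell_1$ on vectors with at most three nonzero entries.

Let $\beta(r)=\operatorname{clip}(8r-1)$ and $t(r)=-2+4\operatorname{clip}(4r-1)$. Define
$$\phi(ry)=\rho\big((1-\beta(r))e_o+\beta(r)\Phi_{t(r)}(y)\big).$$
This is an $O(1)$-Lipschitz self-map of $\mathcal C$, and its values have entries in $[0,1]$. To evaluate it at $z$, we query all vertices within three steps of $\operatorname{supp}z$. If none is a solution, then
$$\|\phi(z)-z\|_1\ge1/8. \tag{1}$$
Indeed, write $z=ry$.

- If $r\le1/8$, then $\phi(z)=e_o$, at distance at least $7/8$.
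- If $1/8\le r\le1/4$, there are two cases. If $\Phi_{-2}(y)=e_o$, then $\phi(z)=e_o$, at distance at least $3/4$. Otherwise $\operatorname{supp}y$ avoids both $o$ and $\operatorname{supp}\Phi_{-2}(y)$, so the distance is at least $r$.
- If $1/4\le r\le1/2$, then $\|\phi(z)\|_1=1$, so the distance is at least $1/2$.
- If $r\ge1/2$, then $\phi(z)=\Phi_2(y)$, whose support avoids that of $z$.

**Encoding the cone in a cube.** Split a label into $O(1+\lambda/\ell)$ pieces and encode each by (F1). Read the bits in each position as one binary fraction. This gives codewords $c_v\in\{0,1/N,\dots,(N-1)/N\}^\ell$, with $N=2^{O(1+\lambda/\ell)}$, which can be decoded from $\kappa\ell$ symbol errors.

For vectors of equal length, let $d_*(x,x')$ be the average over $i$ of $\min\{1,2N|x_i-x_i'|\}$. If $d_*(x,c_v)<\kappa$, then rounding $x$ and decoding recovers $v$. In particular, at most one $v$ has this property.

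Write $x\in[0,1]^q$ as four blocks $(x^0,x^1,\alpha^0,\alpha^1)$ of length $\ell$. For a vertex $v$ of parity $b$, set
$$a(x)_v=\min\big\{(1-d_*(x^b,c_v)/\kappa)_+,\ \operatorname{mean}(\alpha^b)\big\}.$$
Then $a(x)$ has at most one nonzero entry of each parity. The map $\operatorname{Dec}(x)=\rho(a(x))\in\mathcal C$ is $O(1)$-Lipschitz from $d_*$ to $\ell_1$.

For $z\in\mathcal C$ with entries at most $1$, define $\operatorname{Enc}(z)\in[0,1]^q$ by
$$x^b=\sum_{v\text{ of parity }b}\min\{1,128z_v\}\,c_v,\qquad \alpha^b=\sum_{v\text{ of parity }b}z_v\,\mathbf 1 .$$
Each sum has at most one nonzero term, and $\operatorname{Enc}$ is $O(1)$-Lipschitz from $\ell_1$ to $\ell_\infty$.

If the entry of $z$ of parity $b$ is at least $1/128$, then $a(\operatorname{Enc}z)$ agrees with $z$ on that parity. Otherwise all entries of that parity are below $1/128$ in both vectors. Apply $\rho$ and note that at most four entries are involved. This gives
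$$\|\operatorname{Dec}(\operatorname{Enc}z)-z\|_1\le4\cdot2/128=1/16. \tag{2}$$

**The field.** The map $F=\operatorname{Enc}\circ\phi\circ\operatorname{Dec}$ sends the cube to itself and is $O(N)$-Lipschitz in $\ell_\infty$. If $x$ is not exceptional, (1) and (2) give $\|\operatorname{Dec}F(x)-\operatorname{Dec}x\|_1\ge1/16$. Hence $d_*(F(x),x)\ge2\gamma$ for an absolute $\gamma>0$. It follows that $2N|F_i(x)-x_i|\ge\gamma$ for at least $\gamma q$ indices. Take $\Psi(x)=(2N/\gamma)(x-F(x))$. ∎

### B.2 Hashing

A *reducer* is a map $\Theta:\mathcal T_M\to\mathcal T_M$ with $\operatorname{supp}\Theta(t)\subseteq\operatorname{supp}t$. Its Lipschitz constant is measured in $\ell_\infty$. Compositions of reducers are reducers. Empty maxima are taken to be $0$. Put $k_0=\lceil32\ell_0/\gamma\rceil$.

**Lemma B.2.** *Let $k\ge k_0$ and $h\ge1$, and let $\mathcal F$ be a family of at most $e^{hk}$ subsets of $\{1,\dots,M\}$, each of size $k$. There is a $2^{Ch(1+\lambda/k)}$-Lipschitz reducer, using $O(h)$ queries, whose output support contains no member of $\mathcal F$ unless the input is exceptional.*

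*Proof.* Let $q=4\lfloor\gamma k/32\rfloor$. A *hash* assigns each index $i$ a bucket $(j(i),\sigma(i))\in\{1,\dots,q\}\times\{\pm1\}$. Given $t$, let $u_j^\pm$ be its maximum on the bucket $(j,\pm1)$. One round is the map $t\mapsto t'$ given by
$$x_j=\operatorname{clip}\big(\tfrac12+u_j^+-u_j^-\big),\qquad t_i'=\min\big\{2t_i,\ \operatorname{clip}(1+\sigma(i)\Psi_{j(i)}(x))\big\}.$$

We check that $\max t'=1$. Suppose $u_j^+=1$; the case $u_j^-=1$ is symmetric. If $\Psi_j(x)\ge0$, the maximizer in the bucket $(j,+1)$ receives the value $1$. If $\Psi_j(x)<0$, then $x_j<1$, so $u_j^->1/2$. The maximizer in $(j,-1)$ then receives the value $1$.

A round is therefore a $2^{C(1+\lambda/k)}$-Lipschitz reducer. Whenever $|\Psi_j(x)|\ge1$, one bucket of the pair $j$ becomes zero. So at a nonexceptional input, at least $\gamma q$ buckets become zero.

Under a uniformly random hash, a fixed $k$-set misses at least $\gamma q$ buckets with probability at most
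$$2^{2q}(1-\gamma/2)^k\le e^{-\gamma k/4}.$$
Take $\lceil8h/\gamma\rceil$ independent hashes. With probability at least $1-e^{-k}$, no member of $\mathcal F$ misses that many buckets under all of them. Fix such hashes, which do not depend on $\Gamma$, and compose their rounds. ∎

### B.3 Compaction

The next lemma moves the positive entries of each block to its front. This shrinks the family $\mathcal F$ that the hashes must handle.

**Lemma B.3.** *Partition $\{1,\dots,M\}$ into blocks of size at most $b$, and give each block $b+1$ new indices, making $M'$ in total. There is a map $g:\mathcal T_M\to\mathcal T_{M'}$ such that:*

1. *If $t$ has $s$ positive entries in a block, then $g(t)$ vanishes outside the first $s+1$ new indices of that block. If $s=0$, it vanishes on all of them.*
2. *Every $\Lambda'$-Lipschitz reducer $\Theta'$ on $\mathcal T_{M'}$, with $\Lambda'\ge1$, pulls back to an $(8b+16)\Lambda'$-Lipschitz reducer $\Theta$ on $\mathcal T_M$ with $|\operatorname{supp}\Theta(t)|\le|\operatorname{supp}\Theta'(g(t))|$.*

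*Proof.* Let $\varepsilon=1/(8b+16)$ and $\theta_c=4\varepsilon c<1/2$ for $1\le c\le b+1$. In a block with maximum $\mu$, define
$$p_c=\min\Big\{1,\ \min_{i\in\text{block}}\frac{|t_i-\theta_c|}{2\varepsilon}\Big\},\qquad g_c=\min\Big\{2p_c,\ 2-2\max_{c'<c}p_{c'},\ \operatorname{clip}(2\mu-1)\Big\}.$$
The map $g$ is $1/\varepsilon$-Lipschitz. Each positive entry makes $p_c<1$ for at most one $c$, and a zero entry does so for none. Thus $p_c=1$ for some $c\le s+1$, and all later entries of $g$ vanish. If $s=0$, then $\mu=0$ and all entries vanish. This proves 1. In a block with $\mu=1$, the first $c$ with $p_c\ge1/2$ has $g_c=1$, so $g(t)\in\mathcal T_{M'}$.

Let the new index $c$ *point to* the first $i$ in its block with $t_i>\theta_c$. Such an $i$ exists when $g_c>0$. Set
$$\Theta(t)_i=\max\{\Theta'(g(t))_c:\ c\text{ points to }i\}.$$
This is a reducer with the stated support bound.

For the Lipschitz bound, first note that $\Theta'(g)_c\le\Lambda'g_c$. This is clear if $g_c=1$. Otherwise, compare $g$ with the vector obtained by setting $g_c$ to zero.

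Now let $\|t-\tilde t\|_\infty=\eta$, and let $c$ attain a positive maximum in the definition of $\Theta(t)_i$. If $c$ also points to $i$ at $\tilde t$, then $\Theta(t)_i\le\Theta(\tilde t)_i+\Lambda'\eta/\varepsilon$. If not, some entry crosses $\theta_c$. Then $g_c(t)\le\eta/\varepsilon$, and the same inequality holds. Exchanging $t$ and $\tilde t$ completes the proof. ∎

### B.4 Proof of Proposition 3.2

If $k\ge M$, take $w(t)=t/\|t\|_1$. Otherwise let $N_0$ be the least number of the form $2^ak$, $a\ge0$, with $N_0\ge\lambda$. All support bounds below concern nonexceptional inputs. The Lipschitz bounds hold everywhere.

**Step 1.** Apply Lemma B.2 to the family of all $N_0$-sets, with $h=\ln(eM)$. The resulting reducer is $(2M)^C$-Lipschitz and leaves fewer than $N_0$ positive entries.

**Step 2.** Apply Lemma B.3 with a single block. At a cost of $O(M)$ in the Lipschitz constant, it remains to construct a reducer that leaves at most $k$ entries whenever its input is supported in the first $N_0$ indices.

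**Step 3.** For $s=N_0,N_0/2,\dots,2k$, we reduce a support of size at most $s$, contained in the first $N_0$ indices, to size below $s/2$.

Use Lemma B.3 with consecutive blocks of size $b=N_0/s$. Only the first $s$ blocks can be occupied, and their occupation numbers sum to at most $s$. There are at most $\binom{2s}{s}\le4^s$ such patterns. Each confines $\operatorname{supp}g(t)$ to a set of size at most $2s$.

Let $\mathcal F$ consist of the $(s/2)$-subsets of these sets, so that $|\mathcal F|\le16^s$. Apply Lemma B.2 with $h=6$ and pull the reducer back. Since $\lambda/s\le b$, its Lipschitz constant is at most $2^{Cb}$.

The values of $b$ are $1,2,4,\dots,N_0/(2k)$, and their sum is at most $2\lambda/k$. So Step 3 costs $2^{C\lambda/k}$ in total.

Let $\Theta$ be the resulting reducer on $\mathcal T_M$, and put $w=\Theta/\|\Theta\|_1$. Normalization costs a factor $2M$. Step 1 uses $O(\log(2M))$ rounds and each stage of Step 3 uses $O(1)$. This gives the query and time bounds. ∎

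## C. Proofs

### C.1 Proof of Proposition 3.4

Use the path of Lemma A.1 with $b=\lceil\log(4T^3)\rceil$, so that $\lambda=2b=O(\log T)$. Choose $k\ge k_0$ with $k=O(\tau)$ so large that Proposition 3.2 gives $\Lambda\le(2M)^CL^{1/4}$.

For $u\in(0,1)$, let $c_j(x,u)$ be the least $c$ such that the first $c$ entries of $w(t_j(x))$ sum to at least $u$. The sequence $\mathbf c(x,u)$ is allowed at $x$. Let $\nu_x$ be the law of $y_{\mathbf c(x,u)}(x)$ for uniform $u$. This is a frame.

**Lipschitz bound.** Fix $x,x'$ at distance $\eta$ and write $s_j=s_j(x)$. Let $J$ be the number of indices $j$ with $\eta<s_j$. Couple $\nu_x$ and $\nu_{x'}$ through the same $u$.

The choices at level $j$ differ only if $u$ lies between two corresponding partial sums. By (a), for $j\le J$ this has probability at most $M\Lambda\eta/s_j$.

Let $j(u)\le J$ be maximal such that the first $j(u)$ choices agree. Since $s_{J+1}\le\eta$,
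$$\mathbb E\,s_{j(u)+1}\le\eta+\sum_{j\le J}s_j\cdot\frac{M\Lambda\eta}{s_j}\le(1+DM\Lambda)\eta .$$
By (b) and the hypotheses on $H,D,M$,
$$W_1(\nu_x,\nu_{x'})\le H(2+DM\Lambda)\eta+\delta\le L\eta+\delta .$$

**Number of atoms.** Suppose the evaluation at $x$ queries no solution. Then each function $c_j(x,\cdot)$ has at most $k-1$ breakpoints, so $\nu_x$ has at most $Dk$ atoms.

Whenever $\nu_x$ has more than $Dk$ atoms, truncate it to the point mass at its lexicographically first atom. The result is still a frame, and each of its violations involves a truncated input.

One evaluation makes $O(D\log L)\le L$ queries to $\Gamma$. Given an adversary against either frame, simulate it and then evaluate the frame on its outputs. This takes at most $(T+2)L\le2T^2$ queries to $\Gamma$. If the adversary succeeds, one of them is the sink. By Lemma A.1, this has probability at most $1/T$. ∎

### C.2 Proof of Theorem 3.1

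Put
$$A=2^{\lfloor(\log L)/4\rfloor},\qquad D=\Big\lceil\frac{\log(L/\delta)}{\log A}\Big\rceil,\qquad s_j=A^{-j}\quad(1\le j\le D). \tag{3}$$
For large $C$ we have $A\ge2$, $D=O(\Delta)$ and $\delta^3\le s_D\le\delta/L$.

Give $B/G$ the metric $\min_g|x-gx'|$. It has an $s_j$-net $Z_j$ with $|Z_j|\le(3/s_j)^m\le2^h$, for an integer $h=O(m\log(1/\delta))$.

**Clustering.** We use ball growing, as in Awerbuch and Peleg (1990). Fix $j$ and write $s=s_j$. In phase $c$, begin with the set $U$ of points of $Z_j$ that are not yet in a cluster.

Choose $z\in U$, and let $U_i$ be the set of points of $U$ within distance $5is$ of $z$. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$, and note that $i\le h$. Declare $U_i$ a cluster with center $z$ and color $c$. Remove $U_{i+1}$ from $U$, and repeat until $U$ is empty.

Clusters of the same color are more than $5s$ apart. Each phase clusters at least half of the remaining points, so $M=h+1$ phases suffice.

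**The atlas.** Let $Z_{j,c}$ be the union of the clusters of color $c$. Define
$$t_{j,c}(x)=\operatorname{clip}\big(2-\operatorname{dist}(Gx,Z_{j,c})/s_j\big),$$
with value $0$ if $Z_{j,c}$ is empty. Then $t_j(x)\in\mathcal T_M$, and (a) holds.

If $t_{j,c}(x)>0$, exactly one cluster of color $c$ is at distance less than $2s_j$ from $Gx$. Its center is within $Rs_j$ of $Gx$, where $R=5h+2$. If also $t_{j,c}(x')>0$ and $|x-x'|<s_j$, then $x'$ selects the same cluster.

An allowed sequence $\mathbf c$ thus selects centers $z_1,\dots,z_D$, which are orbits. Put $y_0=0$, and let $y_j$ be a point of $z_j$ nearest to $y_{j-1}$. Let $y_{\mathbf c}(x)$ be a point of $Gx$ nearest to $y_D$. Break all ties lexicographically.

Since $G$ acts by isometries, $|y_{j+1}-y_j|\le R(s_j+s_{j+1})$ for $1\le j<D$, and $|y_{\mathbf c}(x)-y_D|\le Rs_D$. Summing gives $|y_{\mathbf c}(x)-y_j|\le3Rs_j$.

In the setting of (b) with $j\ge1$, both inputs have the same $y_j$. Their outputs therefore differ by at most $6Rs_j$. This equals $6RAs_{j+1}$ if $j<D$, and it is at most $\delta$ if $j=D$. For $j=0$, the outputs differ by at most $2=2As_1$.

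Hence (b) holds with $H=6RA$. Since $D,M,R=O(m\log(1/\delta))$ and $A\le L^{1/4}$, Proposition 3.4 applies. ∎

### C.3 Proof of Proposition 4.1

Keep the parameters (3), and let $m=dn$ and $M=m+1$. For $1\le c\le M$, consider the grid $P_{j,c}=4s_j(c+M\mathbb Z)$. Define
$$t_{j,c}(X)=\operatorname{clip}\Big(\min_{a,i}\operatorname{dist}(X_{ai},P_{j,c})/s_j-1\Big).$$
Each of the $m$ entries of $X$ is at distance less than $2s_j$ from at most one of these $m+1$ grids. Thus $t_j(X)\in\mathcal T_M$, and (a) holds.

The grid $P_{j,c_j}$ divides $\mathbb R^d$ into cubes, indexed by $\mathbb Z^d$. Give each column of $X$ the key consisting of its cubes at levels $1,\dots,D$, followed by its coordinates. Let $y_{\mathbf c}(X)$ list the columns in lexicographic order of their keys.

In the setting of (b), no entry crosses one of the first $j$ grids. Corresponding columns of the two sorted lists therefore lie in the same cube at level $j$. For $j\ge1$, the outputs differ by at most $4M\sqrt m\,s_j$. We conclude as in C.2, with $H=4M\sqrt mA$.

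An evaluation makes $D$ calls to $w$ and at most $DM$ sorts. ∎

### C.4 Proof of Theorem 4.2

We describe a sequence of queries. Assuming that no two of them form a violation, we show that the frame has more than $D(p-1)$ atoms at some input. This is a contradiction, so the adversary can output a violating pair of its queries. Note that every $\nu_X$ has at most $n$ atoms.

**Separated configurations.** Let
$$\mathcal Y=\{y\in([0,p]^2)^p:\ \|y_a-y_b\|_\infty\ge1\text{ for }a\ne b\}.$$
Statement (F2) also holds for maps defined on $\mathcal Y$. To see this, take any $p$ distinct points, with least $\ell_\infty$ distance $\sigma$. On each axis, move the smallest coordinate to $0$ and replace each gap $\ell$ between consecutive coordinates by $\min\{\ell/\sigma,1\}$. This is a continuous equivariant map into $\mathcal Y$.

Put $Q=\lceil L^{16}\rceil\le L^{17}$. Let $\mathcal Z\subset\mathcal Y$ consist of the configurations with coordinates in $Q^{-1}\mathbb Z$. Rounding coordinates down maps $\mathcal Y$ into $\mathcal Z$.

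**The queries.** We work in a coordinate plane and set $\varepsilon_j=n^{-2}Q^{-j}$. The cloud $X_0$ has $p$ points at $(j\varepsilon_0,0)$ for each $j=1,\dots,D$, and its other points at the origin. We query $X_0$.

Given $X_{j-1}$, let $X_j(z)$ be obtained by displacing its $j$th cluster by $\varepsilon_jz$. We query $X_j(z)$ for all $z\in\mathcal Z$, and choose one of these clouds as $X_j$.

All these clouds lie in $B$, and $|X_j(z)-X_{j-1}|\le2n^2\varepsilon_j$. Distinct points in the orbit of a cloud of level $j$ are at least $\varepsilon_j$ apart. The number of queries is at most $1+D(pQ+1)^{2p}\le L^{40p}$.

**Comparing masses.** Put $\zeta=n^{-4}/10$. Let $X,X'$ be queried clouds, with $X$ of level $j$ and $|X-X'|\le8n^2\varepsilon_j/Q$. We claim that for every $g\in S_n$,
$$\big|\nu_X(\{gX\})-\nu_{X'}(\operatorname{Ball}(gX,\varepsilon_j/4))\big|\le\zeta. \tag{4}$$

Take a $4/\varepsilon_j$-Lipschitz function which is $1$ on this ball and $0$ at distance at least $\varepsilon_j/2$ from $gX$. Every atom of $\nu_{X'}$ is within $\varepsilon_j/4$ of the orbit of $X$. The two integrals of the function are therefore the two masses in (4). Since there is no violation, they differ by at most
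$$32Ln^2/Q+4\delta/\varepsilon_D\le32L^{-13}+4L^{-11}\le\zeta .$$

**Splitting an atom.** Let $gX_{j-1}$ be an atom of $\nu_{X_{j-1}}$ of mass at least $1/n$. The points in the orbit of $X_j(z)$ that lie within $\varepsilon_{j-1}/4$ of it are the clouds $gX_j(z')$, where $z'$ is a reordering of $z$. Let $F_a(z)$ be the total $\nu_{X_j(z)}$-mass of those with $z_1'=z_a$.

The map $F:\mathcal Z\to\mathbb R^p$ is $S_p$-equivariant, because the frame is invariant. By (4), $\sum_aF_a(z)\ge1/n-\zeta$. Also by (4), if $\|z-\tilde z\|_\infty\le4/Q$ then $|F_a(z)-F_a(\tilde z)|\le2n\zeta$, since at most $2n$ reorderings carry mass.

For $y\in\mathcal Y$, average the values $F(z)$ with weights proportional to $(2/Q-\|y-z\|_\infty)_+$. This defines a continuous equivariant map on $\mathcal Y$. By (F2), its coordinates are equal at some $y$. Any $z$ with positive weight at that $y$ satisfies
$$F_a(z)\ge\frac{1/n-\zeta}{p}-2n\zeta\ge n^{-2}-3n\zeta\qquad\text{for all }a. \tag{5}$$
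Choose $X_j=X_j(z)$ for a queried $z$ satisfying (5).

**Counting atoms.** Let $H_j$ be the stabilizer of $X_j$, so that $H_j\subset H_{j-1}$. Identify $gX_j$ with $gH_j$. Then $\nu_{X_j}$ assigns a mass to every union of $H_j$-cosets. By (4), the mass of a union of $H_{j-1}$-cosets changes by at most $2n\zeta$ at stage $j$.

We maintain a family of disjoint unions of cosets, starting from $\{S_n\}$. At stage $j$, remove the member containing the chosen coset $gH_{j-1}$, if there is one. Then add the $p$ parts of that coset measured in (5).

The final family has at least $1+D(p-1)$ members. Since $D\le n/2$, each has mass at least
$$n^{-2}-3n\zeta-2nD\zeta>0 .$$
So $\nu_{X_D}$ has more than $D(p-1)$ atoms, as claimed.

For the last statement, use Bertrand's postulate to choose a prime $p$ between $\frac12\min\{n,\tau/40\}$ and $\min\{n,\tau/40\}$. Take $D=\lfloor\min\{n/p,\Delta/30\}\rfloor$. Then $D(p-1)=\Omega(\min\{n,\tau\Delta\})$, and the attack succeeds against every draw of the frame. ∎

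### C.5 Proof of Corollary 4.3

Violations exist by Theorem 4.2, with $D=1$ and a prime $p\in[n/2,n]$. The clouds queried there have polynomial bit length.

For hardness, take an End-of-Line instance given by circuits on $\lambda$ bits. By padding, we may assume $\lambda$ is large. Put $n=\lambda^{\lceil2/\epsilon\rceil}$, $L=n^C$ and $\delta=L^{-30}$. Build the truncated frame of C.1 from the atlas of C.3, using this instance and $k=\lambda$.

Now $\Lambda$ is a fixed polynomial in $n$ and $D=O(1)$. For a large absolute $C$, the Lipschitz bound of C.1 holds, and the cardinality is $O(\lambda)\le n^\epsilon$. Only Step 1 of B.4 is needed. Random hashes are suitable for it with probability at least $1-e^{-\lambda}$. In that case, evaluating the frame at both inputs of a violation queries a solution.

Finally, evaluation on rational inputs takes polynomial time. Keep all entries over a common denominator. A round of Lemma B.2 multiplies the bit length by at most a constant and adds a polynomial, and there are $O(\log n)$ rounds. ∎

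### C.6 Proof of Theorem 5.1

We build an atlas on $V$ with $\delta=0$, $M=n^d+1$ and $H\le n^{C_d}$. We take $D=d-1$ for $SO(d)$ and $D=d$ for $O(d)$. The theorem then follows from Proposition 3.4. Like Dym et al., we choose Gram–Schmidt pivots by volume. We write $\lesssim$ for an inequality up to a factor $n^{C_d}$.

**Tests.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $X$, padded with zeros if necessary. Suppose $\sigma_j>0$, and let $I$ be a $j$-tuple of distinct column indices. Set
$$v_I(X)=\frac{\operatorname{vol}(X_I)}{\sigma_1\cdots\sigma_j}=\prod_{i\le j}\frac{\sigma_i(X_I)}{\sigma_i(X)},$$
and $v_\emptyset=1$. Each factor lies in $[0,1]$, and singular values are $1$-Lipschitz. So if $\eta=|X-X'|<\sigma_j$, then
$$|v_I(X)-v_I(X')|\le2d\eta/\sigma_j. \tag{6}$$

Put $\theta_j=(2n)^{-j}$, $\varepsilon=\theta_d/(8M)$ and $s_j(X)=\varepsilon\sigma_j/(2d)$. The thresholds $\theta_{j,c}=\theta_j+4\varepsilon c$, for $1\le c\le M$, lie in $(\theta_j,2\theta_j)$. Define
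$$t_{j,c}(X)=\operatorname{clip}\Big(\min_I|v_I(X)-\theta_{j,c}|/\varepsilon-1\Big).$$
There are fewer than $M$ tuples, so $t_j(X)\in\mathcal T_M$. If $\sigma_j=0$, put $t_j(X)=(1,0,\dots,0)$. Condition (a) follows from (6).

**Pivots.** Let $\mathbf c$ be allowed. For $j\le\min\{D,\operatorname{rank}X\}$, extend the current tuple $I$ by the least index $i$ with $v_{(I,i)}>\theta_{j,c_j}$.

Such an index exists. Some column is at distance at least $\sigma_j/\sqrt n$ from the span of $X_I$, and for that column $v_{(I,i)}\ge\theta_{j-1}/\sqrt n\ge2\theta_j$.

Let $y_{\mathbf c}(X)$ be the unique point of the orbit whose pivot columns form an upper triangular matrix with positive diagonal. It is computed row by row. At step $i$, we rotate the current *residual* $Z\in\mathbb R^{(d-i+1)\times n}$ so that its pivot column is a positive multiple of $e_1$. We output the first row and keep the other rows as the next residual. For $O(d)$, the last step is a choice of sign.

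The column lengths of $Z$ are ratios of volumes. Hence $|Z|\le\sqrt n\,\sigma_i/\theta_{i-1}\lesssim\sigma_i$, while the pivot column has length at least $\theta_i\sigma_i$.

**Condition (b).** By (6), no test at the first $j$ levels crosses its threshold between $X$ and $X'$. The first $j$ pivots therefore agree.

Suppose the residuals $Z,Z'$ at step $i\le j$ satisfy $|Z-Z'|\lesssim\eta$, as they do at step $1$. The normalized pivot columns then differ by $\lesssim\eta/\sigma_i$. We may choose the two transformations $R,R'$ with $\|R-R'\|_{\rm op}\lesssim\eta/\sigma_i$. This gives
$$|RZ-R'Z'|\le\|R-R'\|_{\rm op}|Z|+|Z-Z'|\lesssim\eta .$$

By induction, the first $j$ output rows differ by $\lesssim\eta$, and so do the residuals after step $j$. If $j=D$, that residual is the last output row or is empty, and we are done. If $j<D$, the remaining rows of both outputs have norm $\lesssim\sigma_{j+1}+\eta\lesssim s_{j+1}(X)+\eta$. This proves (b). ∎

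### C.7 Proof of Theorem 5.2

Again suppose that no two queries form a violation. Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$. For $z\in\mathbb C^{k+1}$ with $|z|\le1$, let
$$X(z)=\tfrac1d\,(e_3,\dots,e_d,\varepsilon z_0,\dots,\varepsilon z_k,0,\dots,0),\qquad \varepsilon=\frac{r}{2kL},$$
where $r>0$ is a small constant depending on $d$.

Query $X(0)$, and let $g_0X(0)$ be an atom of mass at least $1/k$. Put $\varphi(Y)=(1-|Y-g_0X(0)|/r)_+$. Every queried unit vector $z$ satisfies
$$\int\varphi\,d\nu_{X(z)}\ge\frac1k-\frac{L\varepsilon}r=\frac1{2k}.$$

Let $\pi(Y)\in\mathbb C^{k+1}$ consist of the first two rows of $g_0^{-1}Y$, in the columns that hold $z$, multiplied by $d/\varepsilon$. Suppose $Y=g_0hX(z)$ with $h\in SO(d)$, $|z|=1$ and $\varphi(Y)>0$. Then $h$ moves each of $e_3,\dots,e_d$ by less than $dr$. For small $r$, this forces $h$ to be close to a rotation of $\mathbb C$, and so $|\langle\pi(Y),z\rangle|\ge1/2$.

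Let $\chi(u)=u/\max\{|u|,1/2\}$. For unit vectors $z$ and $0\le j\le k$, define
$$F_j(z)=\int\varphi(Y)\,\chi(\langle\pi(Y),z\rangle)^j\,d\nu_{X(z)}(Y).$$
Invariance of the frame gives $F_j(\omega z)=\omega^{-j}F_j(z)$ for $|\omega|=1$.

The matrix $\big(\int\varphi\,\chi^a\bar\chi^b\,d\nu_{X(z)}\big)_{0\le a,b\le k}$ has rank at most $k$, so it is not strictly diagonally dominant. Since $|\chi|=1$ at every atom with $\varphi>0$, its diagonal entries equal $F_0(z)$. Its other entries are $F_1(z),\dots,F_k(z)$ and their conjugates. Hence every queried unit vector $z$ satisfies
$$\max_{1\le j\le k}|F_j(z)|\ge\frac1{2k^2}. \tag{7}$$

The integrands are $L^{C_d}$-Lipschitz in $Y\in B$ and in $z$. As there is no violation, $|F_j(z)-F_j(z')|\le L^{C_d}|z-z'|$ for queried unit vectors $z,z'$, after enlarging $C_d$.

Choose a prime $p$ with $k<p\le2k$, and let $\eta=L^{-C_d}/(16k^2)$. Query an $\eta$-net of $S^{2k+1}$ that is invariant under the $p$th roots of unity. It needs at most $p(3/\eta)^{2k+2}=L^{O_d(k)}$ points.

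At $y\in S^{2k+1}$, average $(F_1,\dots,F_k)(z)$ over the net with weights proportional to $(2\eta-|y-z|)_+$. The values being averaged differ by at most $1/(4k^2)$ in each coordinate. By (7), the average is nowhere zero.

Normalizing gives a continuous $\mathbb Z/p$-equivariant map $S^{2k+1}\to S^{2k-1}$. Both actions are free because $p>k$. This contradicts (F3). ∎

### C.8 Proof of Proposition 6.1

If $gy=x$ and $g'y'=x'$, then
$$|gf(y)-g'f(y')|\le|gy-g'y|+|y-y'|\le|x-x'|+2|y-y'| .$$
Taking $x=x'$ and $y=y'$ shows that the choice of $g_y$ is irrelevant. Equivariance follows because $\nu_{hx}=\nu_x$ and $hg_y$ maps $y$ to $hx$. If $f$ is equivariant, every term $g_yf(y)$ equals $f(x)$. Integrating the displayed inequality against an optimal coupling of $\nu_x$ and $\nu_{x'}$ gives the bound. ∎
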